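# Generalized Manifold Galerkin Reduction for Port-Hamiltonian Systems Beyond Non-Degeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the generalized manifold Galerkin (GMG) reduction of port-Hamiltonian (pH) systems with constant matrices $J,R,B$ and invertible $J-R$. The method requires a reduced structure matrix to be invertible on the whole trial manifold. We ask whether nonlinear manifolds typically meet this requirement, and what happens to the reduced order model (ROM) if they do not. We consider smooth approximation maps that are linear in the port directions and have an affine point reduction map. The requirement holds generically if and only if $B^\top(J-R)^{-1}B$ is invertible and the reduced order satisfies $r<\operatorname{rank}[R,B]$. The first condition fails for force-driven mass-spring-damper systems. We show that it can be dropped if the Hamiltonian is smooth with positive definite Hessian in the affected port directions. For $r<\operatorname{rank}[R,B]$, a generic approximation map, Lipschitz inputs and consistent initial values, the ROM has a unique locally Lipschitz solution, which continues through degenerate points as long as it stays bounded. It satisfies the power balance and an a priori error bound that needs no lower bound on the determinant of the structure matrix. Under mild rank restrictions, the bound on $r$ is sharp.

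## 1 Introduction

Port-Hamiltonian (pH) systems describe physical processes through the storage, dissipation and exchange of energy. Structure-preserving model order reduction (MOR) replaces a large pH system, the full order model (FOM), by a small one, so that the reduced order model (ROM) is again passive.

We first recall the relevant MOR methods. Nonlinear pH systems were reduced on linear subspaces in [4], and with separable nonlinear approximation maps in [16]. Galerkin projection after inversion of the structure matrix was shown to be energy stable in [6]. Building on the generalized manifold Galerkin (GMG) reduction [3], Glas and Mu [9] obtained pH ROMs for general nonlinear approximation maps $\varphi$ whose tangent spaces contain the port directions. Their method assumes that
$$A=D\varphi^\top(J-R)^{-1}D\varphi$$
is invertible at *every* reduced state. Extending a result of [10], they give conditions under which this holds for almost every *single* Jacobian. This does not settle the matter for a nonlinear map, whose family of Jacobians can meet a null set in a way that no small perturbation removes. The subsequent work [8] also assumes pointwise non-degeneracy.

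Where $A$ is singular, the ROM is a quasilinear differential-algebraic equation (DAE) whose leading matrix may change rank. Solutions of such equations can terminate at impasse points [14]. The solvability theory for pH DAEs relies on constant rank assumptions [13]. Harmless critical points are studied in [11], and regularizations of linear DAEs with isolated constraint singularities in [1]. For Dirac–Frenkel approximations, quasi-optimality on regular manifolds was proved in [12]. Rank-deficient parametrizations are treated by modifying the dynamics, through regularization [7] or inertia [15]. The singularity considered here is of another kind, since $\varphi$ is an embedding, and we analyze the unmodified Galerkin equation.

Let $r_*=\operatorname{rank}[R,B]$. In the setting of Section 2, and with genericity understood as in Section 4, our contributions are as follows.

1. Non-degeneracy on the whole manifold is generic if and only if $B^\top(J-R)^{-1}B$ is invertible and $r<r_*$ (Theorem 4.3). In both examples of [9], this matrix is zero.
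2. We replace non-degeneracy by a weaker condition, called tameness. Under the convexity assumption (H) below, a tame ROM is uniquely solvable through its degenerate points, is a limit of pH ordinary differential equations (ODEs), and satisfies an a priori error bound (Theorems 3.5 and 3.6).
3. Tameness is generic whenever $r<r_*$ (Theorem 4.1). For $r\ge r_*$, under mild rank restrictions and for Hamiltonians with bounded sublevel sets, velocities blow up for an open set of approximation maps (Theorem 4.2).

Section 2 introduces the setting. Section 3 analyzes the ROM, and Section 4 treats generic approximation maps. Section 5 applies the results to mass-spring-damper systems, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Port-Hamiltonian systems

We consider
$$\dot x=(J-R)\nabla\mathcal H(x)+Bu,\qquad y=B^\top\nabla\mathcal H(x),\tag{1}$$
with constant matrices $J=-J^\top$ and $R=R^\top\succeq0$ in $\mathbb R^{N\times N}$, and $B\in\mathbb R^{N\times m}$ of full column rank. The Hamiltonian $\mathcal H$ is smooth and the input $u$ is locally Lipschitz. As in [9], $J-R$ is invertible. We set
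$$G=(J-R)^{-1},\qquad S=-\tfrac12(G+G^\top)=G^\top RG,\qquad \kappa=\dim\ker(B^\top GB).$$
We will use that a matrix with semidefinite symmetric part has the same kernel as its transpose.

Let $X=\ker B^\top$, let $P$ be the orthogonal projector onto $X$, and let $E=X\cap\ker R$. Then $\dim E=N-r_*$. Since $GJe=e$ for $e\in E$,
$$JE=\{v:\ Sv=0,\ B^\top Gv=0\}.\tag{2}$$
After an orthogonal change of the port variables, $B=[B_0,B_1]$ with $B_0\in\mathbb R^{N\times\kappa}$ and $\ker(B^\top GB)=\mathbb R^\kappa\times\{0\}$. It follows that
$$B^\top GB_0=0,\qquad SB_0=0,\qquad B_0^\top G=-(GB_0)^\top,\qquad JE\cap\operatorname{span}B=\operatorname{span}B_0.\tag{3}$$
Thus $E_0:=\operatorname{span}(GB_0)$ has dimension $\kappa$ and is the kernel of $PJ$ on $E$.

For the analysis of the dynamics we assume
$$B_0^\top\nabla^2\mathcal H(x)B_0\succ0\qquad\text{for all }x.\tag{H}$$
This is void if $\kappa=0$. No convexity is required in the other directions.

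### 2.2 Generalized manifold Galerkin

Let $m<r<N$ and $s=r-m$. Following [9], we use approximation maps
$$\varphi(a)=B\xi+\psi(z),\qquad a=(\xi,z)\in\mathbb R^m\times\mathbb R^s,$$
where $\psi:\mathbb R^s\to X$ is smooth. Put
$$V(z)=[B,D\psi(z)],\qquad A=V^\top GV,\qquad h=\mathcal H\circ\varphi,\qquad \check B=[I_m,0]^\top.$$
Requiring $V^\top G$ to annihilate the residual of (1) gives the ROM
$$A(z)(\dot a-\check Bu)=\nabla h(a),\qquad \check y=\check B^\top\nabla h(a).\tag{4}$$
Where $A$ is invertible, this is the ROM of [9, Theorem 3.1]. We call $z$ *degenerate* if $\det A(z)=0$.

A *solution* of (4) is a locally Lipschitz curve that satisfies (4) almost everywhere. An initial value $a_0=(\xi_0,z_0)$ is *consistent* if $\nabla h(a_0)\in\operatorname{span}A(z_0)$. This is automatic at non-degenerate points. Multiplying (4) by $\dot a-\check Bu$ shows that every solution satisfies the power balance
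$$\tfrac{d}{dt}h(a)=\check y^\top u-|S^{1/2}(V\dot a-Bu)|^2.\tag{5}$$

We write $X^s$ for the space of matrices with $s$ columns in $X$.

**Lemma 2.1.** *Let $U\in X^s$ and $V=[B,U]$. The map $c=(\gamma,\zeta)\mapsto(\zeta,GVc)$ is an isomorphism from $\ker(V^\top GV)$ onto the space of all $(\zeta,e)\in\mathbb R^s\times E$ with*
$$U\zeta=PJe,\qquad U^\top e=0.\tag{6}$$
*For corresponding elements, $Vc=Je$.*

*Proof.* Let $V^\top GVc=0$ and $e=GVc$. Then $V^\top e=0$ and $e^\top Re=-c^\top V^\top GVc=0$. Hence $e\in E$ and $Vc=Je$, which gives (6). Conversely, (6) determines a unique $\gamma$ with $B\gamma+U\zeta=Je$, and then $V^\top GVc=V^\top e=0$. ∎

## 3 Generalized manifold Galerkin through degenerate points

**Definition 3.1.** A point $z$ is *tame* if $D\psi(z)\zeta\notin PJE$ for all $\zeta\ne0$. The map $\psi$ is *tame* if all its degenerate points are tame.

By (2), at a tame point every tangent vector that changes $z$ is detected by the dissipation or by the port equations. Every map without degenerate points is tame.

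Throughout this section, $\psi$ is tame and (H) holds. We split $a=(p,w)$, where $p\in\mathbb R^\kappa$ contains the coordinates of $B_0$, and write $u_p$ for the first $\kappa$ components of $u$. Functions of $z$ are also regarded as functions of $w$. With $\Pi=\operatorname{diag}(I_\kappa,0)$, we embed (4) in the family
$$A_\varepsilon(z)(\dot a-\check Bu)=\nabla h(a),\qquad A_\varepsilon=A-\varepsilon\Pi,\qquad 0\le\varepsilon\le\tfrac12.\tag{7}$$

### 3.1 A coercive form of the ROM

Let $V_1=[B_1,D\psi]$ and $g=B_0^\top GV_1$.

**Lemma 3.2.** *For $\varepsilon>0$, the matrix $A_\varepsilon$ is invertible everywhere. Moreover, there are matrices $\Lambda_\varepsilon(z)$ and $K_\varepsilon(z)$, smooth in $(z,\varepsilon)\in\mathbb R^s\times[0,\frac12]$, such that*
$$\Lambda_\varepsilon A_\varepsilon=[g^\top,K_\varepsilon],\qquad v^\top K_\varepsilon v>0\quad\text{for all }v\neq0.$$

*Proof.* At a tame point, $V_1v\in JE$ implies $v=0$. Indeed, the $z$-component of $v$ vanishes by tameness, and the remaining component vanishes by the last identity in (3).

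Suppose that $A_\varepsilon c=0$ with $\varepsilon>0$ and $c\ne0$. From $c^\top A_\varepsilon c=0$ we get $c=(0,v)$, and hence $Ac=0$. The point is therefore degenerate, and thus tame. But $V_1v\in JE$ by Lemma 2.1, a contradiction.

Let $K=-V_1^\top GV_1$, $g_1=B_1^\top GV_1$ and $\Delta_\varepsilon=\det A_\varepsilon$. By (3),
$$A_\varepsilon=\begin{bmatrix}-\varepsilon I&g\\-g^\top&-K\end{bmatrix},$$
and the rows belonging to $B_1$ are $[0,g_1]$. The last $r-\kappa$ rows of $\Delta_\varepsilon\operatorname{adj}(A_\varepsilon)A_\varepsilon$ are $[0,\Delta_\varepsilon^2I]$. Therefore
$$\frac1{1-\varepsilon}\Big([g^\top,K]+g^\top[-\varepsilon I,g]+g_1^\top[0,g_1]+[0,\Delta_\varepsilon^2I]\Big)=:[g^\top,K_\varepsilon]$$
is a smooth left multiple of $A_\varepsilon$. It satisfies
$$(1-\varepsilon)\,v^\top K_\varepsilon v=|S^{1/2}V_1v|^2+|B^\top GV_1v|^2+\Delta_\varepsilon^2|v|^2.$$
If $\Delta_\varepsilon=0$, then $\varepsilon=0$ and the point is tame. In that case the first two terms have a positive sum for $v\ne0$, by (2). ∎

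Since $B_0^\top GB_1=0$, every solution of (7) satisfies
$$g\dot w=h_p(a)+\varepsilon(\dot p-u_p),\tag{8}$$
$$g^\top\dot p+K_\varepsilon\dot w=f_\varepsilon(a,u),\tag{9}$$
where $f_\varepsilon=\Lambda_\varepsilon(\nabla h+A_\varepsilon\check Bu)$ and subscripts on $h$ denote partial derivatives. We make no assumption on the rank of $g$.

### 3.2 Uniform estimates

Fix a time $T$ and a radius $\rho$. By compactness, there are $\mu,\delta>0$ with
$$h_{pp}\succeq\mu I,\qquad v^\top K_\varepsilon v\ge\delta|v|^2\qquad\text{for }|a|\le2\rho,\quad 0\le\varepsilon\le\tfrac12.$$
Unless stated otherwise, constants $C$ depend only on $T,\rho,\mu,\delta,G,B$, on bounds for $u$ and $\dot u$, and on local bounds for $\psi$, $\mathcal H$ and their derivatives. They are independent of $\varepsilon$ and remain finite when $\det A$ has zeros.

The first estimate excludes blow-up of the velocity. As in the two-dimensional Navier–Stokes theory [17], the energy estimate makes the Gronwall coefficient of a higher-order estimate integrable.

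**Lemma 3.3.** *Let $a_0$ be consistent and $\varepsilon>0$. If the solution of (7) with $a(0)=a_0$ satisfies $|a|\le\rho$ on $[0,t_1]\subseteq[0,T]$, then*
$$\|\dot a\|_{L^\infty(0,t_1)}+\|\ddot w\|_{L^2(0,t_1)}\le C,$$
*where $C$ may also depend on $a_0$.*

*Proof.* Since (7) is an ODE with Lipschitz input, $\dot a$ is Lipschitz. Put $\omega=(1+|\dot w|^2)^{1/2}$.

*Initial velocity.* Write $\nabla h(a_0)=A(z_0)c$ and $c_\varepsilon=\dot a(0)-\check Bu(0)$. Then $A_\varepsilon(c_\varepsilon-c)=\varepsilon\Pi c$. Multiplication by $c_\varepsilon-c$ gives $|\Pi(c_\varepsilon-c)|\le|\Pi c|$. Thus $\dot p(0)$ is bounded uniformly in $\varepsilon$, and so is $\dot w(0)$ by (9).

*Energy estimate.* We multiply (9) by $\dot w$ and insert (8). Using $\dot p^\top h_p=\frac d{dt}h-h_w^\top\dot w$ and Young's inequality, we obtain
$$\tfrac d{dt}h+\tfrac\varepsilon2|\dot p|^2+\tfrac\delta2|\dot w|^2\le C.$$
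Hence
$$\int_0^{t_1}\big(\omega^2+\varepsilon|\dot p|^2\big)\,dt\le C.\tag{10}$$

*Differentiated equations.* Let $M=h_{pp}(a)$ and $b=\dot g\dot w-h_{pw}\dot w$. Recall that $g$ and $K_\varepsilon$ do not depend on $p$. Differentiating (8) and (9) therefore gives
$$g\ddot w=M\dot p-b+\varepsilon(\ddot p-\dot u_p),\tag{11}$$
$$|g^\top\ddot p+K_\varepsilon\ddot w|\le C\omega(\omega+|\dot p|).\tag{12}$$
Moreover,
$$|b|\le C\omega^2,\qquad|\dot b|\le C\big(\omega|\ddot w|+\omega^3+\omega|\dot p|\big),\qquad|\dot M|\le C(\omega+|\dot p|).$$
We multiply the vector in (12) by $\ddot w$ and insert (11). This yields
$$\ddot p^\top(M\dot p-b)+\varepsilon|\ddot p|^2+\delta|\ddot w|^2\le C\omega(\omega+|\dot p|)|\ddot w|+C\varepsilon|\ddot p|.$$
Define
$$F=\tfrac12\dot p^\top M\dot p-b^\top\dot p+k\omega^4,$$
with a constant $k$ so large that $F$ is bounded above and below by positive multiples of $|\dot p|^2+\omega^4$. Its derivative is
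$$\dot F=\ddot p^\top(M\dot p-b)+\tfrac12\dot p^\top\dot M\dot p-\dot b^\top\dot p+4k\omega^2\dot w^\top\ddot w.$$
Since $|\dot p|+\omega^2\le CF^{1/2}$, the preceding bounds give
$$\dot F+\varepsilon|\ddot p|^2+\delta|\ddot w|^2\le C\big(\omega F^{1/2}|\ddot w|+\omega^2F+\varepsilon|\ddot p|+|\dot p|^3\big).\tag{13}$$

*The cubic term.* By (9), $|g^\top\dot p|\le C\omega$. Multiplying (11) by $|\dot p|\dot p$ and using $M\succeq\mu I$, we find
$$|\dot p|^3\le C\big(\omega|\dot p||\ddot w|+\omega^2|\dot p|^2+\varepsilon|\dot p|^2|\ddot p|\big).$$
We insert this into (13) and absorb $\ddot p$ and $\ddot w$ by Young's inequality. The result is
$$\dot F+\tfrac\delta2|\ddot w|^2\le C\big(\omega^2+\varepsilon|\dot p|^2\big)F.$$
By (10) and Gronwall's lemma, $F\le C$. Integration then bounds $\|\ddot w\|_{L^2}$. ∎

The second estimate compares a solution with a more regular curve. It is a relative energy argument in the spirit of [5], with a correction for the curvature of the manifold.

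**Lemma 3.4.** *Let $a$ solve (7) on $[0,t_1]\subseteq[0,T]$, where $\varepsilon=0$ is allowed. Let $\bar a=(\bar p,\bar w)$ be Lipschitz with $\bar w\in H^2(0,t_1)$. Define the defect*
$$\sigma=A(\bar z)(\dot{\bar a}-\check Bu)-\nabla h(\bar a),$$
*whose first $\kappa$ components are $\sigma_p=g(\bar w)\dot{\bar w}-h_p(\bar a)$. If $|a|$, $|\bar a|$, $|\dot{\bar a}|$ and $\|\ddot{\bar w}\|_{L^2}$ are at most $\rho$, then*
$$\|a-\bar a\|_{L^\infty}\le C\big(|a(0)-\bar a(0)|+\|\sigma\|_{L^2}+\|\sigma_p\|_{L^\infty}+\|\dot\sigma_p\|_{L^2}+\sqrt\varepsilon\big).\tag{14}$$

*Proof.* Let $\theta=(\theta_p,\theta_w)=a-\bar a$. Coefficients without an argument are evaluated at $a$. The curve $\bar a$ satisfies (9) up to an error bounded by $C(|\sigma|+\varepsilon)$. Since $\dot{\bar a}$ is bounded, subtraction gives
$$|g^\top\dot\theta_p+K_\varepsilon\dot\theta_w|\le C(|\theta|+|\sigma|+\varepsilon).\tag{15}$$
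Define
$$\Phi(t,\theta)=\theta_p^\top\Big(\int_0^1\big[h_p(\bar p+\tau\theta_p,\bar w+\theta_w)-h_p(\bar a)\big]d\tau-\big[g(\bar w+\theta_w)-g(\bar w)\big]\dot{\bar w}\Big).$$
The mean value theorem yields
$$\tfrac\mu2|\theta_p|^2-C|\theta_p||\theta_w|\le\Phi\le C|\theta|^2,\qquad|\nabla_{\theta_w}\Phi|\le C|\theta|,\qquad|\partial_t\Phi|\le C(1+|\ddot{\bar w}|)|\theta|^2.$$
Furthermore, $\nabla_{\theta_p}\Phi=h_p(a)-h_p(\bar a)-[g-g(\bar w)]\dot{\bar w}$. Hence (8) becomes
$$g\dot\theta_w=\nabla_{\theta_p}\Phi-\sigma_p+\varepsilon(\dot\theta_p+\dot{\bar p}-u_p).$$
We multiply the vector in (15) by $\dot\theta_w$ and insert this identity. Since $\varepsilon\dot\theta_p^\top(\dot\theta_p+\dot{\bar p}-u_p)\ge-C\varepsilon$, we get
$$\dot\theta_p^\top(\nabla_{\theta_p}\Phi-\sigma_p)+\tfrac\delta2|\dot\theta_w|^2\le C\big(|\theta|^2+|\sigma|^2+\varepsilon\big).\tag{16}$$
Let $\Psi=\Phi-\sigma_p^\top\theta_p+k|\theta_w|^2$, with $k$ so large that $|\theta|^2\le C\Psi+C'|\sigma_p|^2$ for suitable constants $C,C'$. Then
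$$\dot\Psi=\dot\theta_p^\top(\nabla_{\theta_p}\Phi-\sigma_p)+(\nabla_{\theta_w}\Phi+2k\theta_w)^\top\dot\theta_w+\partial_t\Phi-\dot\sigma_p^\top\theta_p.$$
By (16) and Young's inequality,
$$\dot\Psi\le C(1+|\ddot{\bar w}|)|\theta|^2+C\big(|\sigma|^2+|\dot\sigma_p|^2+\varepsilon\big).$$
Since $\Psi(0)\le C(|\theta(0)|^2+|\sigma_p(0)|^2)$, integration and Gronwall's lemma give (14). ∎

### 3.3 Well-posedness and error bound

For $\varepsilon>0$, equation (7) reads $\dot a=A_\varepsilon^{-1}\nabla h+\check Bu$. The symmetric part of $A_\varepsilon^{-1}$ is negative semidefinite, so this is a pH ODE with the same Hamiltonian and output map as (4).

**Theorem 3.5.** *Let $\psi$ be tame, let (H) hold, and let $a_0$ be consistent.*

*(i) The ROM (4) has a unique maximal solution $a:[0,T_*)\to\mathbb R^r$ with $a(0)=a_0$ and $T_*>0$. It satisfies (5), and it is unbounded if $T_*<\infty$.*

*(ii) If $h$ has bounded sublevel sets and $|\check B^\top\nabla h|\le C(1+h-\inf h)$ on $\mathbb R^r$, then $T_*=\infty$.*

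*(iii) Let $T<T_*$. Let $\tilde a$ be the maximal solution of (7) with initial value $\tilde a_0$, assumed consistent if $\varepsilon=0$. If $|\tilde a_0-a_0|+\sqrt\varepsilon$ is sufficiently small, then $\tilde a$ exists on $[0,T]$ and*
$$\|\tilde a-a\|_{L^\infty(0,T)}\le C\big(|\tilde a_0-a_0|+\sqrt\varepsilon\big),$$
*where $C$ may depend on $a$, but not on $\tilde a_0$ or $\varepsilon$.*

*Proof.* (i) Fix $T$ and $\rho>|a_0|$. Let $a^\varepsilon$ solve (7) with $\varepsilon>0$ and initial value $a_0$. Let $\tau_\varepsilon$ be the minimum of $T$ and the first time at which $|a^\varepsilon|=\rho$. By Lemma 3.3, the curves stopped at $\tau_\varepsilon$ are uniformly Lipschitz, so $\tau_\varepsilon$ is bounded away from zero.

Along a sequence $\varepsilon\to0$, the times $\tau_\varepsilon$ converge to some $\tau>0$, the stopped curves converge uniformly, and their derivatives converge weakly in $L^2$. Since (7) is affine in $\dot a$, the limit $a$ solves (4) on $[0,\tau]$. It has $w\in H^2(0,\tau)$, and either $\tau=T$ or $|a(\tau)|=\rho$.

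We use this solution as $\bar a$ in Lemma 3.4, with a sufficiently large radius. It follows that every solution with initial value $a_0$ coincides with it on their common interval. In particular, the solutions obtained for different $T$ and $\rho$ fit together. Let $T_*$ be the supremum of the times $\tau$. If $T_*<\infty$, choosing $T>T_*$ shows that $|a|$ attains every value $\rho>|a_0|$.

(ii) By (5) and Gronwall's lemma, $h(a)$ is bounded on bounded time intervals. Hence so is $a$.

(iii) Apply Lemma 3.4 to $\tilde a$ with comparison curve $a$, so that $\sigma=0$, and take $\rho\ge\|a\|_{L^\infty}+1$ large enough for its hypotheses. If the right-hand side of (14) is less than one, $|\tilde a|$ cannot reach $\rho$ on $[0,T]$. Thus $\tilde a$ exists on $[0,T]$ and satisfies the bound. ∎

The next result bounds the reduction error by the error of any sufficiently accurate curve on the trial manifold. This curve may cross degenerate points.

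**Theorem 3.6.** *Let $\psi$ be tame and let (H) hold. Let $x$ solve (1) on $[0,T]$, and let $\bar a\in H^2(0,T;\mathbb R^r)$. Assume that $|x|$, $|\bar a|$, $|\dot{\bar a}|$ and $\|\ddot{\bar a}\|_{L^2}$ are at most $\rho-1$. Let $a$ be the maximal solution of (7) with initial value $a_0$, assumed consistent if $\varepsilon=0$. Put $\eta=\varphi(\bar a)-x$ and*
$$\mathcal E=|a_0-\bar a(0)|+\|\eta\|_{H^1(0,T)}+\|B_0^\top G\ddot\eta\|_{L^2(0,T)}+\sqrt\varepsilon.$$
*There is a constant $C$ as in Section 3.2 such that, if $C\mathcal E<1$, then $a$ exists on $[0,T]$ and*
$$\|x-\varphi(a)\|_{L^\infty(0,T)}+\|y-\check y\|_{L^\infty(0,T)}\le C\mathcal E.$$

*Proof.* Since $G(\dot x-Bu)=\nabla\mathcal H(x)$, the defect of $\bar a$ is
$$\sigma=V(\bar z)^\top\big(G\dot\eta+\nabla\mathcal H(x)-\nabla\mathcal H(x+\eta)\big).$$
The first $\kappa$ columns of $V$ form the constant matrix $B_0$. Hence
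$$\|\sigma\|_{L^2}+\|\sigma_p\|_{H^1}\le C\big(\|\eta\|_{H^1}+\|B_0^\top G\ddot\eta\|_{L^2}\big).$$
As $H^1(0,T)$ embeds into $L^\infty(0,T)$, Lemma 3.4 and the continuation argument for Theorem 3.5(iii) give $\|a-\bar a\|_{L^\infty}\le C\mathcal E$. The claim follows from the local Lipschitz continuity of $\varphi$ and $\nabla\mathcal H$. ∎

## 4 Generic state approximations

Let $W\in X^s$ have orthonormal columns, and let $\mathcal N_W=X\cap(\operatorname{span}W)^\perp$. We consider the class
$$\mathcal G_W=\{\psi\in C^\infty(\mathbb R^s,X):\ W^\top D\psi\equiv I\}.$$
For these maps, $[B,W]^\dagger$ is a left inverse of $\varphi$ up to a constant shift. The class contains the linear and quadratic realizations of [9]. Its quadratic members are
$$\psi(z)=\psi(0)+(W+L)z+\tfrac12\Gamma[z,z],\tag{17}$$
where $L$ is linear, $\Gamma$ is symmetric and bilinear, and both take values in $\mathcal N_W$.

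We call a property *generic* if, for every $W$ and every $\psi_0\in\mathcal G_W$, it holds for $\psi_0+L$ for Lebesgue almost every linear map $L:\mathbb R^s\to\mathcal N_W$. We write $n=N-m$ and $d=r_*-m$. Then $\dim E=n-d$, and $r<r_*$ means $s<d$.

### 4.1 Existence of tame approximation maps

**Theorem 4.1.** *Let $r<r_*$ and $\psi_0\in\mathcal G_W$. For almost every $L$, the map $\psi=\psi_0+L$ is tame, and a point $z$ is degenerate if and only if*
$$D\psi(z)^\top e_0=0\quad\text{for some }e_0\in E_0\setminus\{0\}.\tag{18}$$
*In particular, such a $\psi$ has no degenerate points if $E_0\subseteq\operatorname{span}W$.*

*Proof.* Consider two sets of injective matrices $U\in X^s$:

- $\Sigma_1$ consists of those for which (6) has a solution with $|\zeta|=1$. Injectivity then forces $e\neq0$.
- $\Sigma_2$ consists of those for which $U\zeta\in PJE$ and $U^\top e_0=0$ for some unit vectors $\zeta\in\mathbb R^s$ and $e_0\in E_0$.

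Both sets are semialgebraic. We use that projections do not increase the dimension of such sets, and that they are finite unions of smooth manifolds [2].

For nonzero $\zeta\in\mathbb R^s$ and $e\in X$, the linear map $U\mapsto(U\zeta,U^\top e)$ has the range
$$\{(v,v')\in X\times\mathbb R^s:\ e^\top v=\zeta^\top v'\}.\tag{19}$$
Its nonempty fibres thus have dimension $ns-(n+s-1)$. Counting the choices of $(\zeta,e)$ for $\Sigma_1$, and of $(\zeta,e_0,U\zeta)$ for $\Sigma_2$, gives
$$\dim\Sigma_1\le(s-1)+(n-d)+ns-(n+s-1)=ns-d,$$
$$\dim\Sigma_2\le(s-1)+(\kappa-1)+(n-d-\kappa)+ns-(n+s-1)=ns-d-1.$$

Let $\Sigma_W$ consist of the $U\in\Sigma_1\cup\Sigma_2$ with $W^\top U=I$. The map $(U,Q)\mapsto UQ$ is injective on $\Sigma_W\times GL_s$ and takes values in $\Sigma_1\cup\Sigma_2$. Hence $\dim\Sigma_W\le s(n-s)-d$.

The Jacobian of $\psi_0+L$ meets $\Sigma_W$ exactly when $L$ lies in the image of
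$$\mathbb R^s\times\Sigma_W\to\mathcal N_W^s,\qquad(z,U)\mapsto U-D\psi_0(z).$$
Since $s<d$, the domain has dimension less than $s(n-s)=\dim\mathcal N_W^s$. The image is therefore a null set.

Let $L$ lie outside this set, let $z$ be degenerate, and put $U=D\psi(z)$. By Lemma 2.1, (6) has a nonzero solution. Since $U\notin\Sigma_1$, it has $\zeta=0$, so $e\in E_0\setminus\{0\}$ and (18) holds. Since $U\notin\Sigma_2$, the point $z$ is tame. Conversely, for any $\psi$, condition (18) provides the solution $(0,e_0)$ of (6). Finally, $D\psi^\top W\lambda=\lambda$ for all $\lambda$, so (18) is impossible if $E_0\subseteq\operatorname{span}W$. ∎

Thus, under (H) and for $r<r_*$, Theorems 3.5 and 3.6 apply to generic approximation maps.

### 4.2 Quadratic approximation maps and sharpness

We call $\psi$ *persistently degenerate* if there is a closed ball such that every smooth map $\mathbb R^s\to X$ that is sufficiently $C^2$-close to $\psi$ on this ball has a degenerate point.

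**Theorem 4.2.** *Let $m+\kappa+2\le r_*<N-\kappa$ and $r_*\le r<N$. Then there is a persistently degenerate quadratic map $\psi\in\mathcal G_W$ for some $W$.*

*If $\mathcal H$ has bounded sublevel sets, $\psi$ can be chosen with the following additional property. For every smooth map sufficiently $C^2$-close to $\psi$ on the unit ball, the ROM with $u=0$ has a bounded solution that starts at a non-degenerate point and whose velocity becomes unbounded in finite time.*

The construction is given in Appendix A. We can now decide when the hypothesis of [9, Theorem 3.1] is generic.

**Theorem 4.3.** *For $m<r<N$, the following are equivalent.*

*(a) Having no degenerate point is a generic property.*

*(b) No quadratic map (17), for any $W$, is persistently degenerate.*

*(c) $B^\top GB$ is invertible and $r<\operatorname{rank}[R,B]$.*

*Moreover, if $E_0\not\subseteq\operatorname{span}W$, then (17) is persistently degenerate for every $L$ and almost every $\Gamma$.*

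*Proof.* We begin with the last statement. Choose $e_0\in E_0\setminus\operatorname{span}W$. It is not orthogonal to $\mathcal N_W$, so $\Gamma\mapsto e_0^\top\Gamma$ maps onto the symmetric $s\times s$ matrices. For almost every $\Gamma$, the map $z\mapsto D\psi(z)^\top e_0$ is therefore an affine bijection. Its zero satisfies (18) and persists under $C^2$-small perturbations of $\psi$.

Theorem 4.1 gives (c)⇒(a). The implication (a)⇒(b) holds because $L$ can be taken arbitrarily small.

Suppose that (c) fails. If $\kappa>0$, then $s<n$ allows us to choose $W$ with $E_0\not\subseteq\operatorname{span}W$, so (b) fails. If $\kappa=0$ and $d\ge2$, then $r\ge r_*$ and Theorem 4.2 applies.

It remains to treat $\kappa=0$ and $d\le1$. Let $\bar G=G-GB(B^\top GB)^{-1}B^\top G$. By the Schur complement formula, $[B,U]^\top G[B,U]$ is singular exactly when $U^\top\bar GU$ is. On $X$, the map $\bar G$ is the inverse of $P(J-R)$, so its symmetric part is negative semidefinite of rank $d$. Thus $-\bar G=\Omega+\alpha\alpha^\top$ on $X$, with $\Omega$ skew-symmetric and possibly $\alpha=0$. Consequently,
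$$\det(-U^\top\bar GU)=\det(U^\top\Omega U)+\det\begin{bmatrix}0&\alpha^\top U\\-U^\top\alpha&U^\top\Omega U\end{bmatrix}=\pi(U)^2.$$
Here $\pi(U)$ is the Pfaffian of whichever of the two skew-symmetric matrices has even order. It is alternating and linear in each column of $U$.

If $\pi\equiv0$, all points of all maps are degenerate. Otherwise, choose orthonormal $W_2,\dots,W_s\in X$ such that $\pi([\,\cdot\,,W_2,\dots,W_s])=v^\top(\cdot)$ with $0\ne v\in X$. Then $v\perp W_2,\dots,W_s$. Since $s<n$, there is a unit vector $W_1\in X$ orthogonal to $v,W_2,\dots,W_s$. For $\psi(z)=Wz+\frac12z_1^2v$ we obtain $\pi(D\psi(z))=z_1|v|^2$. This function changes sign, so it still has a zero after small perturbations. ∎

## 5 Mass-spring-damper systems

### 5.1 Force-driven systems

Let the state consist of positions $q\in\mathbb R^{N/2}$ followed by momenta, and let
$$J=\begin{bmatrix}0&I\\-I&0\end{bmatrix},\quad R=\begin{bmatrix}0&0\\0&R_0\end{bmatrix},\quad B=\begin{bmatrix}0\\B_{\rm f}\end{bmatrix},\qquad\text{so that}\quad G=\begin{bmatrix}-R_0&-I\\I&0\end{bmatrix}.$$
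Assume that $R_0\succ0$, and that $\mathcal H$ is the sum of a positive definite quadratic kinetic energy and a smooth potential with bounded sublevel sets.

Then $B^\top GB=0$, $\kappa=m$ and $r_*=N/2$. Assumption (H) holds, and the hypotheses of Theorem 3.5(ii) hold for all $\psi\in\mathcal G_W$. A point is tame exactly when the position part of $D\psi$ is injective there. Condition (18) says that $z$ is a critical point of the port displacement $B_{\rm f}^\top q$ on the trial manifold. We obtain three conclusions.

- For $r<N/2$, a generic approximation map gives a ROM with a unique global solution for every consistent initial value.
- If $N\ge4m+4$, this fails for every $r$ with $N/2\le r<N$, by Theorem 4.2.
- Almost every quadratic map in $\mathcal G_W$ has a degenerate point, unless $\operatorname{span}W$ contains all port displacement directions. If it does and $r<N/2$, almost every quadratic map has none.

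Up to linear changes of coordinates, both examples of [9] are of this form, with $m=1$, $N/2\in\{50,500\}$ and $r\le20$. The existence result [9, Theorem 4.3] assumes that $B^\top GB$ is invertible, so it does not cover them, whereas Theorem 4.1 does. We do not claim that the trajectories computed in [9] come close to a degenerate point.

### 5.2 Trajectories through a degenerate point

The following example shows that an open set of initial values can lead into a degenerate point. Take $N=4$, $R_0=I$, $B_{\rm f}=(1,0)^\top$, $u=0$, and
$$\mathcal H=\tfrac12\big(q_1^2+(q_2-1)^2+p_1^2+p_2^2\big),\qquad\psi(z)=(\tfrac12z^2,z,0,0)^\top.$$
Every point is tame, $\det A=z^2$, and the ROM is
$$z\dot z=p,\qquad z\dot p+(1+z^2)\dot z=1-z-\tfrac12z^3.$$
Let $z(0)<0$. By Theorem 3.5 and (5), the solution is global and bounded, and $\dot z\in L^2(0,\infty)$. As long as $z\le0$,
$$\tfrac d{dt}\big(zp+z+\tfrac13z^3\big)=p\dot z+1-z-\tfrac12z^3\ge1-C|\dot z|.$$
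The integral of the right-hand side over $[0,t]$ is at least $t-C\sqrt t$. By boundedness, $z$ must become positive in finite time. When $z=0$, the first equation and Lipschitz continuity give $p=0$.

Thus all solutions starting in the half-plane $z<0$ pass through the single state $(0,0)$. By uniqueness, they coincide afterwards up to a time shift. The ROM is uniquely solvable forward but not backward in time. In particular, its singularity cannot be removed by rewriting it as a locally Lipschitz ODE.

## 6 Conclusions

For the approximation maps of Section 4, the GMG structure matrix is generically invertible on the whole trial manifold exactly when $B^\top(J-R)^{-1}B$ is invertible and $r<\operatorname{rank}[R,B]$. Under (H), the second condition alone gives generic unique solvability, approximation by pH ODEs and an a priori error bound. Under the assumptions of Theorem 4.2, this bound on $r$ cannot be improved.

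The results concern constant system matrices, and the constants in the estimates depend on the time horizon. Theorem 4.2 rules out Lipschitz continuation, but not weaker notions of solution. State-dependent matrices and time discretizations that converge uniformly across degenerate points are left for future work.

## Appendix A. Proof of Theorem 4.2

The assumptions read $\kappa+2\le d\le s<n$ and $\dim E>\kappa$. We use [9, Theorem 4.2] in the following form. If a bilinear form is non-degenerate and its symmetric part is negative semidefinite and nonzero, then it has non-degenerate subspaces of every dimension.

*Step 1: a Jacobian with one-dimensional kernel.* Consider $\beta(e,e')=e^\top(J-R)e'$ on $X$. Its kernel is $E_0$, so its rank is $n-\kappa$. For injective $U$, the map $(\zeta,e)\mapsto e$ identifies the solutions of (6) with the kernel of the restriction of $\beta$ to $X\cap(\operatorname{span}U)^\perp$.

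Choose $e\in E\setminus E_0$, and let $Y=X\cap(Je)^\perp$. This is a hyperplane of $X$, and $e$ lies in the kernel of $\beta|_Y$. The rank of $\beta|_Y$ is at least $n-\kappa-2\ge n-s$. Its symmetric part is nonzero because $\dim E\le n-2$.

Applying the cited result on a complement of the kernel of $\beta|_Y$, we obtain a non-degenerate subspace $\mathcal N'\subset Y$ of dimension $n-s-1$. The kernel of $\beta$ on $\mathcal N=\mathbb Re\oplus\mathcal N'$ is then $\mathbb Re$.

Let the columns of $W$ be an orthonormal basis of $X\cap\mathcal N^\perp$, so that $\mathcal N_W=\mathcal N$. For $U=W$, the solutions of (6) are the multiples of one pair $(\zeta,e)$. Since $PJe\ne0$, we may normalize $|\zeta|=1$.

*Step 2: the degenerate matrices near $W$.* Let $\mathcal I$ be the set of triples $(U,\zeta',e')$ that satisfy (6) with $|\zeta'|=1$ and $e'\in E\setminus\{0\}$. The pair $(PJe',0)$ always lies in the range (19). Hence $\mathcal I$ is a smooth affine bundle of dimension $ns-d$.

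The projection $\mathcal I\to X^s$ is an immersion at $(W,\zeta,e)$. Indeed, a tangent vector with zero $U$-component solves (6), so it is a multiple of $(\zeta,e)$, and it vanishes by the normalization. A small neighbourhood is therefore mapped onto a submanifold $\Sigma$ of codimension $d$.

If $U$ is degenerate and close to $W$, the solution space of (6) is one-dimensional and is spanned by a normalized pair close to $(\zeta,e)$. So, near $W$, the set $\Sigma$ consists precisely of the degenerate matrices.

Let $\ell:X^s\to\mathbb R^d$ be linear with kernel $T_W\Sigma$. Degeneracy is invariant under $U\mapsto UQ$ for $Q\in GL_s$, so $\ell$ vanishes on all matrices $WQ$. Hence $\ell$ maps $\mathcal N^s$ onto $\mathbb R^d$.

*Step 3: a transversal quadratic map.* For a symmetric bilinear map $\Gamma$ with values in $\mathcal N$, define $\ell_\Gamma:\mathbb R^s\to\mathbb R^d$ by $\ell_\Gamma z=\ell(\Gamma[z,\cdot])$. For fixed $z\ne0$, the matrix $\Gamma[z,\cdot]$ can be any element of $\mathcal N^s$. Hence $\ell_\Gamma z$ can be any element of $\mathbb R^d$.

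Choose $\Gamma$ such that $\ell_\Gamma$ has maximal rank, and suppose that $\ell_\Gamma$ is not onto. Since $d\le s$, there are nonzero vectors $z_0\in\ker\ell_\Gamma$ and $\lambda\perp\operatorname{ran}\ell_\Gamma$. Choose $\Gamma'$ with $\lambda^\top\ell_{\Gamma'}z_0\neq0$. Then $\ell_{\Gamma+t\Gamma'}$ has larger rank for small $t\ne0$, a contradiction. Thus $\ell_\Gamma$ is onto. After a small change of $\Gamma$, we also have $\ell_\Gamma\zeta\ne0$.

For $x^*\in\mathbb R^N$, set
$$\psi(z)=Px^*+Wz+\tfrac12\Gamma[z,z].$$
Then $D\psi$ meets $\Sigma$ transversally at $z=0$. By the implicit function theorem, the Jacobian of every $C^2$-close map meets $\Sigma$ at some $z^*$ near $0$. Hence $\psi$ is persistently degenerate.

*Step 4: blow-up of the velocity.* If $\mathcal H$ has bounded sublevel sets, it is not constant on any line. We can therefore choose $x^*=B\xi^*+Px^*$ with $(Je)^\top\nabla\mathcal H(x^*)\ne0$.

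Let $\tilde\psi$ be sufficiently $C^2$-close to $\psi$, form $A$ and $h$ with $\tilde\psi$, and let $a^*=(\xi^*,z^*)$. By Lemma 2.1 and continuity, $\ker A(z^*)$ is spanned by one vector $c=(\tilde\gamma,\tilde\zeta)$ with $c^\top\nabla h(a^*)\neq0$. Moreover, $D^2\tilde\psi(z^*)[\tilde\zeta,\cdot]$ is not tangent to $\Sigma$.

Let $\Delta=\det(-A)$, which is nonnegative because $-A$ has a positive semidefinite symmetric part. The smooth vector field $\mathcal X=-\operatorname{adj}(-A)\nabla h$ satisfies $A\mathcal X=\Delta\nabla h$. The left and right kernels of $A(z^*)$ agree, so the adjugate at $z^*$ is a nonzero multiple of $cc^\top$. Thus $\mathcal X(a^*)$ is a nonzero multiple of $c$.

Let $\hat a(\tau)$ be the integral curve of $\mathcal X$ with $\hat a(0)=a^*$. Along it, $D\tilde\psi$ meets $\Sigma$ non-tangentially at $\tau=0$. Hence $\Delta>0$ on some interval $[-\tau_0,0)$. The time change $dt=\Delta\,d\tau$ turns this arc into a bounded solution of (4) with $u=0$ on a finite time interval. It starts at a non-degenerate point, and its speed $|\mathcal X|/\Delta$ tends to infinity at the end of the interval. ∎
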